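# Geometric Convergence of Deep Learning Models with Smooth Activations under Maximal Update Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of fully connected networks of any fixed depth in the maximal update parameterization ($\mu$P). The hidden layers are Gaussian matrices scaled by $1/\sqrt m$, and the features move by order one at every width $m$. Neither the neural tangent kernel (NTK) argument nor the convexity of two-layer mean-field theory applies. We make two main contributions, for activations of tanh type or smooth leaky ReLU type, pairwise non-parallel inputs and arbitrary labels. First, we show that there are no bad metastable states. As $m\to\infty$, every locally stationary distribution at temperature $\tau$ solves a finite system of kernel equations, and every solution has training loss $O(\tau^2)$. Second, we deduce a gradient domination inequality that is uniform in the width. It implies that after a Langevin phase with arbitrarily weak noise and width-independent duration, plain gradient descent converges geometrically to zero loss with probability $1-O(e^{-m})$. All layers are trained, nothing is assumed about the trajectory, and the feature kernels provably leave their initial values. For sine networks we also prove a noise-free result: gradient flow converges geometrically for as long as it stays in a ball of any fixed radius on the feature-learning scale.

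## 1 Introduction

Most proofs that gradient descent (GD) trains a deep network keep the network near its initialization, where the NTK is almost constant and positive definite (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019). In that regime the features do not change (Chizat et al., 2019). Banerjee et al. (2022) sought a route to geometric convergence that survives far from initialization. They allow each hidden matrix to move by order $\sqrt m$ in spectral norm, which is the scale on which features change. Their guarantee is conditional. Restricted strong convexity (RSC) is assumed at every iterate, and the iterates are assumed to stay in the ball.

The learning rates that move the hidden layers on this scale are those of $\mu$P (Yang and Hu, 2021). With one hidden layer, the loss is convex in the law of the neurons, and weak noise suffices for global convergence (Mei et al., 2018). With more layers this convexity is lost. The layers interact through random matrices that do not average out, the features of different inputs could merge, and the backpropagated signal could vanish. This leads to our question: does gradient-based training of a deep $\mu$P network reach zero loss, with no assumption on the trajectory?

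We give a positive answer when training begins with weak noise, through two technical contributions. First, we describe every distribution in which Langevin dynamics can stall (Section 4). In the wide limit, such a distribution satisfies a closed system of equations for $n\times n$ kernels, where $n$ is the number of samples. We bound the residual of every solution. The mechanism is that a large backpropagated signal rewards a neuron quadratically for separating the inputs, while the curvature of the layers above opposes it only linearly.

Second, we turn this into an inequality between free energy and Fisher information (Section 5). It takes the place of the NTK and RSC conditions, and it always holds in our setting. In a width-independent time it brings the network to a point with small loss, bounded layers and well-conditioned features. From there GD converges geometrically.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 contain the two contributions, Section 6 treats sine networks without noise, and Section 7 concludes. Complete proofs are in the appendices.

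## 2 Related Work

For one hidden layer, global convergence of noisy training is due to Mei et al. (2018), with rates by Nitanda et al. (2022) and Chizat (2022). These proofs use convexity. Without noise, Chizat and Bach (2018) and Petit et al. (2026) prove optimality under a convergence hypothesis. So do Nguyen and Pham (2020), for multilayer networks whose hidden sums are scaled by $1/m$. That is a different model from ours: its i.i.d. hidden weights average out, and its middle layers degenerate.

For deep nonlinear $\mu$P networks, Chen et al. (2022) prove a linear rate when only one layer is trained and the output scale is large enough. Chen et al. (2025) show that infinite-width features are linearly independent at each finite step. They deduce optimality if the weights stop changing after finitely many steps. Wang (2026) proves convergence to near-stationary points outside the lazy regime.

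The closest work on Langevin training is Tsipory et al. (2026). They bound the loss of deep networks by a Rényi change of measure to the initialization, and for one hidden layer they reach zero loss by switching the noise off. We borrow both devices. Their width condition requires, in our normalization, a temperature $\tau$ that grows with $m$, so it excludes the regime studied here. General mixing bounds (Raginsky et al., 2017) give times exponential in the width.

The kernel equations of Section 4 are known as saddle-point equations for the Bayesian posterior (Seroussi et al., 2023; Fischer et al., 2024). Lauditi et al. (2025) derive them in our scaling, taking time to infinity before width. We derive them rigorously for all metastable states and bound all their solutions. The use of small Fisher information in place of mixing follows Balasubramanian et al. (2022) and Liu et al. (2024), and goes back to Guo et al. (1988).

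## 3 Problem Setup: Deep Learning with Maximal Updates

Let $(x_i,y_i)_{i=1}^n$ be the training set, with $x_i\in\mathbb R^d$ and $n\ge2$. Put $m_0=d$ and $m_l=m\ge d$ for $l\in[L]$. The network is
$$
\alpha^{(0)}(x)=x,\quad h^{(l)}(x)=\frac{W^{(l)}\alpha^{(l-1)}(x)}{\sqrt{m_{l-1}}},\quad \alpha^{(l)}(x)=\phi(h^{(l)}(x)),\quad f(\theta;x)=\frac{a^\top\alpha^{(L)}(x)}{m}.
$$
The parameter $\theta=(W^{(1)},\dots,W^{(L)},a)$ is initialized from the standard Gaussian measure $\gamma$. With $v=a/\sqrt m$, this is the network of Banerjee et al. (2022). We write $f\in\mathbb R^n$ for the vector of predictions and $\mathcal L(\theta)=\frac1n|y-f|^2$ for the loss. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.

**Assumption 1 (Data).** Any two of the inputs are linearly independent.

**Assumption 2 (Activation function).** The function $\phi$ is real analytic, and for some $\beta\ge1$,
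$$0<\phi'\le\beta,\qquad |\phi''|\le\beta\phi',\qquad |\phi(z)-z\phi'(z)|\le\beta .$$
Moreover, one of the following holds.

- *Saturating case:* $\phi'(z)\le\beta e^{-|z|/\beta}$.
- *Leaky case:* $\phi'\ge1/\beta$, and the slopes $\kappa_\pm=\lim_{z\to\pm\infty}\phi(z)/z$ differ.

**Remark 3.1.** Let $\mathrm{sp}(z)=\log(1+e^z)$. The saturating case includes tanh, the logistic sigmoid and the smooth ReLU6 $\mathrm{sp}(z)-\mathrm{sp}(z-6)$. The leaky case includes $\kappa z+(1-\kappa)\mathrm{sp}(z)$ for every $\kappa\in(0,1)$. A different initialization variance amounts to rescaling $\phi$ and the inputs. A different output scale amounts to rescaling the labels, which are arbitrary. □

The $\mu$P gradient flow is $\dot\theta=-m\nabla\mathcal L$, and GD is $\theta^+=\theta-\eta m\nabla\mathcal L(\theta)$. Langevin dynamics at temperature $\tau\in(0,1]$ adds weight decay and a Brownian motion $\mathsf w$:
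$$
d\theta_t=-\big(m\nabla\mathcal L(\theta_t)+\tau\theta_t\big)dt+\sqrt{2\tau}\,d\mathsf w_t. \tag{1}
$$

**Definition 3.1 (Kernels, norm and residual).** Set
$$
\Phi_l(\theta)=\Big[\tfrac1{m_l}\alpha^{(l)}(x_i)\cdot\alpha^{(l)}(x_k)\Big]_{i,k},\quad M(\theta)=\frac{\max\{|a|,\max_l\|W^{(l)}\|_2\}}{\sqrt m},\quad \rho(\theta)=\frac{2(y-f)}{n\tau}.
$$

The matrix $\Phi_0$ is fixed and may be singular. Constants may depend on $\phi$, $L$ and the training set. They never depend on $m$, and they depend on $\tau$ only where this is stated.

## 4 Metastable States of Deep Networks

Let $U=m\mathcal L/\tau$, and let $\pi=e^{-U}\gamma$ be the unnormalized Gibbs measure of (1). For $\psi\in H^1(\pi)$ such that $\mu=\psi^2\pi$ is a probability measure, define
$$
\mathcal F(\psi)=\frac1m\int\psi^2\log\psi^2\,d\pi=\frac{\mathbb E_\mu\mathcal L}{\tau}+\frac{\mathrm{KL}(\mu\|\gamma)}{m},\qquad \mathcal I(\psi)=\frac1m\int|\nabla\psi|^2d\pi .
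$$
Along (1), the free energy $\mathcal F$ decreases at rate $4\tau\mathcal I$.

**Definition 4.1 (Local stationarity).** Fix $\tau$. A sequence of probability measures $\mu_m=\psi_m^2\pi$, with widths $m\to\infty$, is *locally stationary* if $\mathcal I(\psi_m)\to0$ and $\psi_m^2\le e^{Qm}$ for some $Q$.

**Definition 4.2 (Equilibrium).** An *equilibrium* consists of $\rho\in\mathbb R^n$ and, for $l\in[L]$, symmetric $n\times n$ matrices $\Phi_l\succ0$ and $\Psi_l$ with the following properties. For $h\in\mathbb R^n$ let $V_l(h)=\frac12\phi(h)^\top\Psi_l\phi(h)$. The measure
$$\nu_l=Z_l^{-1}e^{V_l}\,\mathcal N(0,\Phi_{l-1})$$
has a finite normalizing constant $Z_l$ and finite second moments, and
$$\Phi_l=\mathbb E_{\nu_l}\phi(h)\phi(h)^\top\qquad(1\le l\le L), \tag{2}$$
$$\Phi_{l-1}+\Phi_{l-1}\Psi_{l-1}\Phi_{l-1}=\mathbb E_{\nu_l}hh^\top\qquad(2\le l\le L), \tag{3}$$
$$\Psi_L=\rho\rho^\top,\qquad \big(\Phi_L+\tfrac{n\tau}2I\big)\rho=y. \tag{4}$$
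In the leaky case we replace $=$ by $\succeq$ in (2) and (3), since a vanishing fraction of the neurons may carry part of the second moment. Let $\mathcal E_\tau$ be the set of tuples $(\rho,\Phi_1,\dots,\Phi_L)$ that come from equilibria.

**Theorem 4.1 (Every equilibrium fits the data).** *Under Assumptions 1 and 2, there is $C_0$ such that every equilibrium, at every temperature, has $|\rho|\le C_0$. Its loss $n\tau^2|\rho|^2/4$ is therefore $O(\tau^2)$.*

**Theorem 4.2 (No bad metastable states).** *Under Assumptions 1 and 2, there is $C_1$, independent of $\tau$ and $Q$, with the following property. If $(\mu_m)$ is locally stationary and $\theta\sim\mu_m$, then*
$$\mathrm{dist}\big((\rho,\Phi_1,\dots,\Phi_L)(\theta),\mathcal E_\tau\big)\to0\ \text{ in probability},\qquad \mu_m(M\le C_1)\to1 .$$

**Remark 4.1 (No uniqueness is needed).** The system (2)–(4) may have several solutions, and (1) may mix slowly. The theorems cover every solution, including saddles of the free energy. □

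*Proof sketch.* For Theorem 4.2, integration by parts in the rows of $W^{(l)}$ gives a stationarity equation for the pre-activations of layer $l$. Its drift is identified from the columns of $W^{(l+1)}$, because the part of that matrix orthogonal to the features is Gaussian under $\pi$.

For Theorem 4.1, we show that $\Psi_l$ equals a matrix $\Gamma_l\succeq0$ up to an error $O(\|\Gamma_l\|_2^{1/2})$. In the leaky case a large $\rho$ makes $\Gamma_1$ large, and then $Z_1=\infty$. In the saturating case we show that $\|\Gamma_l\|_2$ is at most polylogarithmic in $\|\Gamma_{l+1}\|_2$. The lower layers therefore cannot merge two inputs enough to sustain a large residual. The details are in Appendix B. □

## 5 Optimization Guarantees with Gradient Domination

Assumptions 1 and 2 are in force in this section. The proofs are in Appendix C.

**Theorem 5.1 (Gradient domination).** *There is $C_*>0$ with the following property. For every $\tau\in(0,1]$ and $Q>0$ there are $\varepsilon>0$ and $m_*$ such that, for $m\ge m_*$ and every $\psi\in H^1(\pi)$ with $\int\psi^2d\pi=1$ and $\psi^2\le e^{Qm}$,*
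$$\mathcal F(\psi)\ge C_*\quad\Longrightarrow\quad\mathcal I(\psi)\ge\varepsilon .$$

The threshold $C_*$ does not depend on $\tau$. This gives our main result.

**Theorem 5.2 (Global geometric convergence).** *There are $C,K,\lambda,\tau_0,\eta_0>0$ such that the following holds. For every $\tau\in(0,\tau_0]$ there are $T$ and $m_*$ such that, for all $m\ge m_*$ and each $t\ge T$, the solution of (1) with $\theta_0\sim\gamma$ has both properties below with probability at least $1-4e^{-m}$.*

1. *$\mathcal L(\theta_t)\le C\tau$, $\ M(\theta_t)\le K$, and $\Phi_l(\theta_t)\succeq\lambda I$ for all $l\in[L]$.*
2. *GD on all layers, started from $\theta_t$ with no noise or weight decay and with any step $\eta\le\eta_0/\sqrt m$, converges to a global minimizer, and its iterates satisfy*
$$\mathcal L(\theta^{[k]})\le(1-\eta\lambda/n)^k\,C\tau .$$
*Gradient flow started from $\theta_t$ has loss at most $e^{-\lambda s/n}C\tau$ after time $s$.*

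**Remark 5.1 (RSC and NTK).** The NTK $[m\nabla f_i\cdot\nabla f_k]_{i,k}$ dominates $\Phi_L$. Thus part 1 proves, for the trained network, both a curvature condition and confinement to a spectral norm ball. Banerjee et al. (2022) assume conditions of these two kinds. Monotonicity of the free energy alone gives $\mathrm{KL}=O(m/\tau)$, and hence values of $K$ and $\lambda$ that deteriorate as $\tau\to0$. Theorem 5.1 removes the factor $1/\tau$, which is what makes part 2 possible. □

The next result shows that this training is not lazy. By the law of large numbers, the kernels at initialization converge to $\Phi^0_l=\mathbb E_{h\sim\mathcal N(0,\Phi^0_{l-1})}\phi(h)\phi(h)^\top$, where $\Phi_0^0=\Phi_0$.

**Theorem 5.3 (Feature learning).** *For all $\tau\in(0,1]$ and $\delta>0$ there are $T'$ and $m_*$ such that the following holds for $m\ge m_*$. For each $t$ outside a set of Lebesgue measure at most $T'$, the tuple $(\rho,\Phi_1,\dots,\Phi_L)(\theta_t)$ is within $\delta$ of $\mathcal E_\tau$ with probability at least $1-\delta$. If $y\ne0$, there is $c>0$, independent of $\tau$, such that every equilibrium satisfies $\max_l\|\Phi_l-\Phi_l^0\|_2\ge c$.*

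The GD phase changes the kernels by only $O(\sqrt\tau)$, by Lemmas A.1 and A.4. For small $\tau$, the final interpolating network therefore retains this change.

## 6 Training without Noise: Sine Networks

For $\phi=\sin$, the flow itself gives the control of entropy that noise provided above. For gradient flow, define the exit time
$$T_R=\inf\Big\{t:\ |a_t-a_0|+\sum_{l}\|W_t^{(l)}-W_0^{(l)}\|_*>R\sqrt m\Big\}.$$

**Theorem 6.1 (Bounded weights suffice).** *Let $\phi=\sin$, let Assumption 1 hold, and let $|x_i|^2=d$ for all $i$. For every $R$ there are $\lambda>0$ and $m_*$ such that, for $m\ge m_*$, gradient flow from $\theta_0\sim\gamma$ satisfies, with probability at least $1-e^{-m}$,*
$$\mathcal L(\theta_t)\le e^{-\lambda t/n}\mathcal L(\theta_0)\qquad\text{for all }t\le T_R .$$

The radius $R$ is arbitrary, so the features may change completely. The proof, in Appendix D, uses $\sin^2+\cos^2=1$ and $\sin''=-\sin$ to show that the divergence of the flow is a total time derivative to leading order. The flow can then contract volume by at most $e^{O(m)}$, which is too little to make the features degenerate.

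## 7 Conclusions

Deep $\mu$P networks with the activations of Assumption 2 have no bad metastable states. Weak noise followed by GD trains them to zero loss at a geometric rate, while their features change.

The results have limits. The time $T$ and the width $m_*$ come from a compactness argument and are not explicit. The noisy phase runs in continuous time. Assumption 2 excludes ReLU, GELU and plain softplus. Finally, Theorem 6.1 does not rule out divergence of the weights, so unconditional convergence with no noise at all remains open.

## A Useful Bounds

In this appendix, $\phi$ satisfies Assumption 2 or equals $\sin$. Gaussian concentration for the spectral norm gives
$$\gamma(M>2+s)\le(L+1)e^{-ms^2/2}. \tag{5}$$
Let $H_l$ and $A_l$ be the matrices with columns $h^{(l)}(x_i)$ and $\alpha^{(l)}(x_i)$, so that $\Phi_l=A_l^\top A_l/m_l$. With $\circ$ the entrywise product, backpropagation reads
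$$B_L=a\rho^\top,\qquad G_l=\phi'(H_l)\circ B_l,\qquad B_l=W^{(l+1)\top}G_{l+1}/\sqrt m\quad(l<L),$$
$$\nabla_{W^{(l)}}U=-G_lA_{l-1}^\top/\sqrt{m_{l-1}},\qquad\nabla_aU=-A_L\rho .$$

**Lemma A.1 (Derivative bounds).** *On the convex set $\{M\le K\}$, for every direction $Y$ with $|Y|\le\sqrt m$,*
$$\|H_l\|_F,\ \|A_l\|_F,\ \|\partial_YH_l\|_F,\ \|\partial_YA_l\|_F\le C\sqrt m,\qquad |f|,\ |\partial_Yf|\le C,$$
$$\|B_l\|_F,\ \|G_l\|_F,\ |\nabla U|\le C|\rho|\sqrt m,\qquad \|\partial_YB_l\|_F,\ \|\partial_YG_l\|_F\le Cm/\tau,$$
*where $C$ is polynomial in $K$. Hence, on this set, $\Phi_l$ is $C/\sqrt m$-Lipschitz, and $m\nabla\mathcal L$ is bounded by $C\sqrt m$ and is $C\sqrt m$-Lipschitz.*

*Proof.* Use induction over the layers, upward for the first line and downward for the second. The functions $\phi'$ and $\phi''$ are bounded, $\|WA\|_F\le\|W\|_2\|A\|_F$, and $\|A\circ B\|_F\le\|A\|_F\|B\|_F$. The only source of a term of order $m$ is $\phi''(H_l)\circ\partial_YH_l\circ B_l$. □

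In the leaky case, $(\phi(z)/z)'=O(z^{-2})$. Hence $\phi=\phi_\infty+O(1)$, where $\phi_\infty(z)=\kappa_\pm z$ for $\pm z\ge0$.

**Lemma A.2 (Separating the inputs).** *Let $0\preceq\Phi\preceq KI$, and suppose that every $2\times2$ principal submatrix of $\Phi$ is at least $\delta I$, with $\delta>0$. For a unit vector $u$, put $F(z)=u\cdot\phi(\Phi^{1/2}z)$.*

1. *$F$ is not constant, and its zero set is Lebesgue null.*
2. *In the saturating case, $\mathbb P(|F(z)|\ge c)\ge c\,e^{-C/\delta^2}$ for $z\sim\mathcal N(0,I_n)$, where $c$ and $C$ depend only on $\phi,n,K$.*
3. *In the leaky case, $z\mapsto u\cdot\phi_\infty(\Phi^{1/2}z)$ is not identically zero.*

*Proof.* Let $\xi_1,\dots,\xi_n$ be the rows of $\Phi^{1/2}$, and choose $i$ with $|u_i|\ge n^{-1/2}$. For $k\ne i$, the projection of $\xi_k$ on $\xi_i^\perp$ has norm at least $\sqrt\delta$. With positive probability, a standard Gaussian vector in $\xi_i^\perp$ has norm at most $2\sqrt n$ and has inner product at least $\sqrt\delta/(2n)$ in modulus with every such $\xi_k$. Rescaling gives $z_0\perp\xi_i$ with $|z_0|\le C/\sqrt\delta$ and $|\xi_k\cdot z_0|\ge1$ for $k\ne i$.

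In the saturating case, put $z_\pm=(t_0+\sqrt{K/\delta})z_0\pm\xi_i/|\xi_i|^2$. Then $\xi_i\cdot z_\pm=\pm1$. For $k\ne i$, the two numbers $\xi_k\cdot z_\pm$ have the same sign and modulus at least $t_0$. Since $\phi$ has finite limits at $\pm\infty$, a large constant $t_0$ gives
$$|F(z_+)-F(z_-)|\ge\frac{\phi(1)-\phi(-1)}{2\sqrt n}.$$
As $F$ is $C$-Lipschitz, $|F|\ge c$ on a ball of radius $c$ around $z_+$ or $z_-$. Since $|z_\pm|\le C/\delta$, part 2 follows.

In the leaky case, the homogeneous function in part 3 has a kink at $z_0$. It is therefore nonzero, and $F$ is unbounded. For $\phi=\sin$, the frequencies $\pm\xi_k$ are distinct and nonzero. In all cases $F$ is analytic and not constant, which gives part 1. □

**Lemma A.3 (Degenerate features are rare).** *For all $K$ and $Q$ there is $\lambda>0$ such that, for large $m$,*
$$\gamma\big(M\le K,\ \min_{l\in[L]}\lambda_{\min}(\Phi_l)<\lambda\big)\le e^{-Qm}.$$

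*Proof.* On $\{M\le K\}$ we have $\Phi_l\preceq CI$. We choose thresholds $\lambda_1,\dots,\lambda_L$ in turn. Given the layers below $l$, the rows of $H_l$ are independent with law $\mathcal N(0,\Phi_{l-1})$. Let
$$q(\epsilon)=\sup_{u,\Phi}\ \mathbb P\big(|u\cdot\phi(\Phi^{1/2}z)|\le\epsilon\big),$$
where $|u|=1$ and $\lambda_{l-1}I\preceq\Phi\preceq CI$, or $\Phi=\Phi_0$ if $l=1$. Compactness, Fatou's lemma and Lemma A.2(1) give $q(\epsilon)\to0$ as $\epsilon\to0$.

Suppose that $\Phi_l\preceq CI$ and $\lambda_{\min}(\Phi_l)<\epsilon^2/4$. Then $u^\top\Phi_lu\le\epsilon^2/2$ for some $u$ in a finite net of the sphere that does not depend on $m$. At least half of the rows $h$ then satisfy $|u\cdot\phi(h)|\le\epsilon$. For each $u$, this has conditional probability at most $2^mq(\epsilon)^{m/2}$. Choose $\epsilon$ to make this at most $e^{-(Q+1)m}$, and set $\lambda_l=\epsilon^2/4$. Now sum over the nets and the layers. □

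**Lemma A.4 (Local convergence).** *For all $K,\lambda>0$ there are $\epsilon_0,\eta_0>0$ with the following property. Suppose $M(\theta)\le K$, $\Phi_L(\theta)\succeq\lambda I$ and $\mathcal L(\theta)\le\epsilon_0$. Then GD from $\theta$ with $\eta\le\eta_0/\sqrt m$ multiplies the loss by at most $1-\eta\lambda/n$ at each step. Gradient flow multiplies it by at most $e^{-\lambda s/n}$ in time $s$. Both paths have length at most $\sqrt{8nm\mathcal L(\theta)/\lambda}$.*

*Proof.* By Lemma A.1, there is a constant $r\in(0,1]$ such that $\Phi_L\succeq\lambda I/2$ within distance $2r\sqrt m$ of $\theta$. On that ball,
$$m|\nabla\mathcal L|^2\ge m|\nabla_a\mathcal L|^2=\frac4{n^2}(y-f)^\top\Phi_L(y-f)\ge\frac{2\lambda}n\mathcal L. \tag{6}$$
Let $\vartheta$ be within $r\sqrt m$ of $\theta$. For small $\eta_0$, Lemma A.1 shows that the next iterate $\vartheta^+$ lies in the larger ball and that $\mathcal L(\vartheta^+)\le\mathcal L(\vartheta)-\frac{\eta m}2|\nabla\mathcal L(\vartheta)|^2$. With (6), this gives the stated contraction and
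$$\sqrt{\mathcal L(\vartheta)}-\sqrt{\mathcal L(\vartheta^+)}\ge\sqrt{\frac{\lambda}{8nm}}\,|\vartheta^+-\vartheta| .$$
Summing gives the length bound. For small $\epsilon_0$ the length is below $r\sqrt m$, so the argument applies at every step. The proof for the flow is the same, with $\dot{\mathcal L}=-m|\nabla\mathcal L|^2$. □

## B Metastable States

### B.1 Proof of Theorem 4.1

Fix an equilibrium. No constant in this subsection depends on it or on $\tau$. If $F$ and $\nabla F$ grow at most linearly, Gaussian integration by parts gives
$$\mathbb E_{\nu_l}[hF]=\Phi_{l-1}\mathbb E_{\nu_l}[\nabla F+F\nabla V_l]. \tag{7}$$
This is justified by cutoffs, since $\nu_l$ has finite second moments. Apply (7) to $F=h_i$ and to $F=\partial_iV_l$. For $l\ge2$, equation (3) becomes
$$\Psi_{l-1}=\mathbb E_{\nu_l}\big[\nabla V_l\nabla V_l^\top+\nabla^2V_l\big]+N_l,\qquad N_l\succeq0. \tag{8}$$
In the saturating case $N_l=0$, and (7) also gives
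$$\operatorname{tr}(\Psi_{l-1}\Phi_{l-1})=\mathbb E_{\nu_l}[h\cdot\nabla V_l]. \tag{9}$$

**Lemma B.1 (Almost positive structure).** *We can write $\Psi_l=\Gamma_l+\Lambda_l$, with $\Gamma_l\succeq0$, $\Lambda_l$ diagonal and $\Gamma_L=\rho\rho^\top$, so that $|(\Lambda_l)_{ii}|\le C(\Gamma_l)_{ii}^{1/2}$ and, for $l\ge2$,*
$$(\Gamma_{l-1})_{ii}\ge\mathbb E_{\nu_l}(\partial_iV_l)^2+(\Gamma_l)_{ii}\,\mathbb E_{\nu_l}\phi'(h_i)^2. \tag{10}$$

*Proof.* Start with $\Lambda_L=0$ and proceed downward. With $D=\operatorname{diag}\phi'(h)$,
$$\nabla V_l=D\Psi_l\phi(h),\qquad\nabla^2V_l=D\Psi_lD+\operatorname{diag}\big(\phi''(h)\circ\Psi_l\phi(h)\big).$$
Define $\Gamma_{l-1}=\mathbb E_{\nu_l}[\nabla V_l\nabla V_l^\top+D\Gamma_lD]+N_l$, which satisfies (10). By (8), the remainder is diagonal, with entries
$$(\Lambda_{l-1})_{ii}=(\Lambda_l)_{ii}\mathbb E_{\nu_l}\phi'(h_i)^2+\mathbb E_{\nu_l}\Big[\frac{\phi''(h_i)}{\phi'(h_i)}\,\partial_iV_l\Big].$$
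The first term has modulus at most $C\beta\big((\Gamma_l)_{ii}\mathbb E\phi'(h_i)^2\big)^{1/2}$, and the second at most $\beta\big(\mathbb E(\partial_iV_l)^2\big)^{1/2}$. Now use (10). □

**The leaky case.** By (10), $\operatorname{tr}\Gamma_1\ge\beta^{-2(L-1)}|\rho|^2$. Since $Z_1<\infty$, every $z$ satisfies
$$\phi_\infty(\Phi_0^{1/2}z)^\top\Psi_1\,\phi_\infty(\Phi_0^{1/2}z)\le|z|^2 .$$
Otherwise $V_1(\Phi_0^{1/2}z)-|z|^2/2$ would tend to infinity on an open cone. By Lemma A.2(3) and compactness, for every unit $u$ there is a unit $z$ with $|u\cdot\phi_\infty(\Phi_0^{1/2}z)|\ge c$. Take $u$ to be a top eigenvector of $\Gamma_1$. Then $c^2\|\Gamma_1\|_2\le1+C\|\Gamma_1\|_2^{1/2}$. So $\Gamma_1$ is bounded, and hence so is $\rho$.

**The saturating case.** Here $\phi$ is bounded, so $\Phi_l\preceq CI$. Put
$$s_l=e+\|\Gamma_l\|_2,\qquad\sigma_l^2=\mathbb E_{\nu_l}|h|^2,$$
and let $\delta_l$ be the least eigenvalue among the $2\times2$ principal submatrices of $\Phi_l$. Then $\|\Psi_l\|_2\le Cs_l$ and $0<\delta_l\le C$, and $\delta_0$ is a positive constant.

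*Step 1: bounding $s_l$.* Let $u$ be a top eigenvector of $\Gamma_l$. By Lemma B.1,
$$V_l(h)\ge\tfrac12\|\Gamma_l\|_2(u\cdot\phi(h))^2-C\sqrt{s_l}.$$
Relative entropy is nonnegative, so $\mathbb E_{\nu_l}V_l\ge\log Z_l$. Lemma A.2(2) therefore gives
$$\operatorname{tr}(\Psi_l\Phi_l)=2\mathbb E_{\nu_l}V_l\ge cs_l-C\delta_{l-1}^{-2}. \tag{11}$$
For $l<L$ and any $r>0$,
$$|h_i\partial_iV_{l+1}|\le r|\partial_iV_{l+1}|+Cs_{l+1}\sup_{|z|>r}|z|\phi'(z).$$
Take $r=C\log s_{l+1}$ so that the last term is at most $1$. By (9) and (10), $\operatorname{tr}(\Psi_l\Phi_l)\le C\sqrt{s_l}\log s_{l+1}$. For $l=L$, equation (4) gives $\operatorname{tr}(\Psi_L\Phi_L)\le\rho\cdot y\le|y|\sqrt{s_L}$. Combining these bounds with (11),
$$s_l\le C(\log^2s_{l+1}+\delta_{l-1}^{-2})\quad(l<L),\qquad s_L\le C(1+\delta_{L-1}^{-2}). \tag{12}$$

*Step 2: bounding $\delta_l$.* Let $u$ be a unit vector supported on two coordinates. Apply (7) to $F=u\cdot\phi(h)$, and put $w=\mathbb E_{\nu_l}\nabla F$. This vector has the same support as $u$. Since $\phi'(z)\ge\phi'(0)e^{-\beta|z|}$, Jensen's inequality gives $|w|\ge\phi'(0)e^{-\beta\sigma_l}$. By Cauchy–Schwarz,
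$$\delta_{l-1}|w|^2\le w^\top\Phi_{l-1}w=\mathbb E_{\nu_l}\big[F\,w\cdot(h-\Phi_{l-1}\nabla V_l)\big]\le C|w|(\sigma_l+s_l)\sqrt{u^\top\Phi_lu}.$$
Hence
$$\delta_l^{-1}\le C\delta_{l-1}^{-2}s_l^2e^{C\sigma_l}. \tag{13}$$

*Step 3: bounding $\sigma_l$.* For $l\ge2$, equation (3) gives $\sigma_l^2\le Cs_{l-1}$.

For $l=1$, fix $\epsilon>0$. The set $\phi(\operatorname{range}\Phi_0)$ is bounded, so it contains a finite $\epsilon$-net. Under $\mathcal N(0,\Phi_0)$, the vector $\phi(h)$ lies within $\epsilon$ of any given net point with positive probability. Thus $\log Z_1\ge\sup V_1-C\epsilon s_1-C_\epsilon$, where the supremum is over the range of $\Phi_0$. It follows that
$$\mathrm{KL}(\nu_1\|\mathcal N(0,\Phi_0))\le C\epsilon s_1+C_\epsilon .$$
The Donsker–Varadhan inequality, applied to $c|h|^2$, now gives $\sigma_1^2\le C\epsilon s_1+C_\epsilon$, with $C$ independent of $\epsilon$.

*Step 4: induction.* We claim that for $1\le l<L$,
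$$s_l\le C\log^2s_{l+1},\qquad\delta_l^{-1}\le Cs_{l+1}^{1/4}. \tag{14}$$
For $l=1$, the first bound follows from (12). Then (13) and Step 3 give $\delta_1^{-1}\le C_\epsilon s_2^{C\sqrt\epsilon}\log^4s_2$. A small fixed $\epsilon$ gives the second bound.

Suppose that (14) holds for $l-1$. Then $\delta_{l-1}^{-2}\le C\sqrt{s_l}$, and this term can be absorbed in (12), giving $s_l\le C\log^2s_{l+1}$. Also $\sigma_l\le C\sqrt{s_{l-1}}\le C\log s_l$. So (13) gives $\delta_l^{-1}\le Cs_l^C\le C's_{l+1}^{1/4}$. This proves the claim.

Finally, $\delta_{L-1}^{-2}\le C\sqrt{s_L}$, by (14) if $L\ge2$ and trivially if $L=1$. Then (12) gives $s_L\le C$, and $|\rho|^2\le s_L$. □

### B.2 Proof of Theorem 4.2

In Steps 1–4, constants may depend on $\tau$, $Q$ and the test function in use. Since $\mu_m\le e^{Qm}\gamma$, (5) shows that each moment of $M$ is bounded uniformly in $m$, and that $\mu_m(M>K)\to0$ for some $K$.

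Let $h_j,b_j,g_j\in\mathbb R^n$ be the rows of $H_l,B_l,G_l$, and let $\langle\cdot\rangle_l$ denote the average over $j\in[m]$. For $\xi:\mathbb R^n\to\mathbb R$, let $\xi(H_l)\in\mathbb R^m$ have entries $\xi(h_j)$. We write $\approx$ when the difference tends to zero in $\mu_m$-probability.

*Step 1: rows.* For a $C^2$ vector field $Y$, put $S=\frac1m\big((\theta+\nabla U)\cdot Y-\operatorname{div}Y\big)$. Suppose that on $\{M\le K+1\}$,
$$|Y|\le C\sqrt m,\qquad|S|\le C,\qquad|\partial_YS|\le C\sqrt m. \tag{15}$$
Let $\chi=\min\{1,(K+1-M)_+\}$, so that $|\partial_Y\chi|\le C$. Integrating by parts against the compactly supported Lipschitz field $\chi SY$ gives
$$\mathbb E_{\mu_m}[\chi S^2]=\frac1m\mathbb E_{\mu_m}\partial_Y(\chi S)+\frac2m\int\chi S\,\psi_m\nabla\psi_m\cdot Y\,d\pi\le\frac C{\sqrt m}+C\sqrt{\mathcal I(\psi_m)} .$$
Hence $S\approx0$.

Let $\xi$ be smooth with bounded first and second derivatives. Take $Y=\xi(H_l)(A_{l-1}e_k)^\top/\sqrt{m_{l-1}}$ in the block $W^{(l)}$, and zero elsewhere. Then
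$$\theta\cdot Y=m\big(\langle h\xi\rangle_l\big)_k,\quad\nabla U\cdot Y=-m\big(\Phi_{l-1}\langle g\xi\rangle_l\big)_k,\quad\operatorname{div}Y=m\big(\Phi_{l-1}\langle\nabla\xi\rangle_l\big)_k .$$
We also take $Y=\xi(H_L)$ and $Y=a$ in the block $a$. In each case, (15) follows from Lemma A.1 and Cauchy–Schwarz. We obtain
$$\langle h\xi\rangle_l\approx\Phi_{l-1}\langle g\xi+\nabla\xi\rangle_l, \tag{16}$$
$$\langle a\xi\rangle_L\approx\rho\cdot\langle\phi(h)\xi\rangle_L,\qquad|a|^2/m\approx1+\rho\cdot f. \tag{17}$$

*Step 2: columns.* For $0\le l<L$, let $P_l$ be the orthogonal projector onto the column space of $A_l$. It depends only on the first $l$ layers. The loss does not depend on $W^\perp=W^{(l+1)}(I-P_l)$. Under $\pi$, conditionally on $W^{(l+1)}P_l$ and the other layers, $W^\perp$ is therefore a standard Gaussian element of its subspace.

Let $\tilde\mu_m$ be obtained from $\mu_m$ by resampling $W^\perp$ from this Gaussian law. The Gaussian log-Sobolev inequality states that $\int F^2\log F^2\le2\int|\nabla F|^2$ when $\int F^2=1$, with integrals taken under a standard Gaussian measure. Applying it conditionally gives $\mathrm{KL}(\mu_m\|\tilde\mu_m)\le2m\mathcal I(\psi_m)=o(m)$. For any event $E$,
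$$\mu_m(E)\le\frac{\mathrm{KL}(\mu_m\|\tilde\mu_m)+\log2}{\log(1/\tilde\mu_m(E))}.$$
So events of $\tilde\mu_m$-probability at most $Ce^{-cm}$ have vanishing $\mu_m$-probability. In particular, with probability tending to one,
$$\|W^{(l+1)}(I-P_l)\|_2\le3\sqrt m. \tag{18}$$

Now let $1\le l<L$, and let $\xi$ be bounded. The matrices $G_{l+1}$ and $H_l$ do not depend on $W^\perp$. Under $\tilde\mu_m$, each coordinate of
$$m^{-1}B_l^\top(I-P_l)\xi(H_l)=m^{-3/2}G_{l+1}^\top W^\perp\xi(H_l)$$
is conditionally centered Gaussian, with variance at most $C\|G_{l+1}\|_F^2/m^2$. Its modulus exceeds $\epsilon\|G_{l+1}\|_F/\sqrt m$ with probability at most $2e^{-c\epsilon^2m}$. Hence
$$m^{-1}B_l^\top(I-P_l)\xi(H_l)\approx0. \tag{19}$$

*Step 3: the limit.* Let $\omega:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $|h|\le1$ and to $1$ on $|h|\ge2$. We use countably many test functions: a dense subset of $C_c^\infty$, and the functions $h_i$, $\phi(h_i)$ and $h_i\omega(h/r)$ for $r\in\mathbb N$.

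Realize all the $\mu_m$ on one probability space. Every subsequence has a further subsequence along which, almost surely, the errors in (16), (17) and (19) tend to zero, and $M\le K$ and (18) hold eventually. Fix such an outcome. It suffices to show that every limit point of $(\rho,\Phi_1,\dots,\Phi_L,M)$ lies in $\mathcal E_\tau\times[0,C_1-1]$.

Passing to a subsequence again, we may assume that $\rho$, $\Phi_l$, $\Sigma_l=\langle hh^\top\rangle_l$ and $J_l=\langle b\,\phi(h)^\top\rangle_l$ converge, and that the empirical law of $(h_j,b_j)$ converges weakly in each layer. We use the same symbols for the limits. Let $\mathbb E_l$ denote expectation under the limiting law, and let $\nu_l$ be its $h$-marginal. Second moments are bounded, so averages of continuous functions of linear growth converge. Thus (16) gives
$$\mathbb E_l[h\xi]=\Phi_{l-1}\mathbb E_l\big[(\phi'(h)\circ b)\,\xi+\nabla\xi\big]\qquad(\xi\in C_c^\infty). \tag{20}$$

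We show by induction that $\Phi_l\succ0$ for $l\ge1$. Suppose that $l=1$ or $\Phi_{l-1}\succ0$. Then $\nu_l$ is carried by the range of $\Phi_{l-1}$. By (20), its distributional gradient on this subspace is a finite measure. Its mollifications are therefore bounded in $W^{1,1}$ and precompact in $L^1_{\rm loc}$, so $\nu_l$ has a density there. Fatou's lemma and Lemma A.2(1) give
$$\Phi_l\succeq\mathbb E_{\nu_l}\phi(h)\phi(h)^\top\succ0 .$$
The first relation is an equality when $\phi$ is bounded. This proves (2).

Define $\Psi_l=J_l\Phi_l^{-1}$ for $l<L$, and $\Psi_L=\rho\rho^\top$. For large $m$ we have $P_l\xi(H_l)=A_l\Phi_l^{-1}\langle\phi(h)\xi\rangle_l$. So (19) for $l<L$, and (17) for $l=L$, give
$$\mathbb E_l[b\mid h]=\Psi_l\phi(h).$$
Backpropagation gives the exact identity $\langle gh^\top\rangle_{l+1}=J_l$. Using (16) with $\xi=h_i$, we find
$$\Sigma_{l+1}=\Phi_l(I+J_l)=\Phi_l+\Phi_l\Psi_l\Phi_l. \tag{21}$$
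In particular $\Psi_l$ is symmetric, and $\mathbb E_l[\phi'(h)\circ b\mid h]=\nabla V_l(h)$. Write $\Phi^+$ for the pseudoinverse. Equation (20) now says that $\exp(\frac12h^\top\Phi_{l-1}^+h-V_l)\,\nu_l$ has zero distributional gradient on the range of $\Phi_{l-1}$. Hence $\nu_l\propto e^{V_l}\mathcal N(0,\Phi_{l-1})$.

Taking $\xi=\phi(h_i)$ in (17) gives $f=\Phi_L\rho$ in the limit, which is (4). By Fatou's lemma, (21) gives (3) with $\succeq$.

*Step 4: equality in (3) in the saturating case.* Let $l\ge2$ and $\omega_r=\omega(\cdot/r)$. Use (16) with $\xi=h_i\omega_r$, multiply by $\Phi_{l-1}^{-1}$, take the $i$-th coordinate, and sum over $i$:
$$\langle h^\top\Phi_{l-1}^{-1}h\,\omega_r\rangle_l=\langle(h\cdot g)\,\omega_r+\operatorname{div}(h\omega_r)\rangle_l+o(1).$$
Since $z\phi'(z)$ is bounded, $|h\cdot g|\le C|b|$. By the Cauchy–Schwarz and Chebyshev inequalities, the right side is at most
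$$C\langle(1+|b|)\mathbf 1_{|h|>r}\rangle_l+o(1)\le C/r+o(1),$$
with $C$ independent of $r$. So $|h|^2$ is uniformly integrable, and $\Sigma_l=\mathbb E_{\nu_l}hh^\top$. In both cases, the limit is an equilibrium.

*Step 5: norms.* The constants in this step do not depend on $\tau$ or $Q$. In the limit, Theorem 4.1 and (4) give $|\rho|\le C_0$ and $\rho\cdot f\le C_0|y|$. So $|a|^2/m\le C+o(1)$ by (17). By (18), and by (16) with $\xi=h_i$,
$$\frac{\|W^{(l)}\|_2^2}m\le9+\frac{\|W^{(l)}P_{l-1}\|_F^2}m=9+\operatorname{tr}(\Phi_{l-1}^+\Sigma_l)\le9+n+\langle g\cdot h\rangle_l+o(1).$$
Since $|\phi(z)-z\phi'(z)|\le\beta$,
$$\langle g\cdot h\rangle_l\le\langle b\cdot\phi(h)\rangle_l+\beta\sqrt n\,\frac{\|B_l\|_F}{\sqrt m},\qquad\frac{\|B_l\|_F}{\sqrt m}\le|\rho|\frac{|a|}{\sqrt m}\prod_{k>l}\frac{\beta\|W^{(k)}\|_2}{\sqrt m}.$$
Here $\langle b\cdot\phi(h)\rangle_l$ equals $\langle g\cdot h\rangle_{l+1}$ for $l<L$, and $\rho\cdot f$ for $l=L$. Downward induction on $l$ bounds the limit of $M$ by a constant, which we call $C_1-1$. □

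## C Optimization Guarantees

**Proof of Theorem 5.1.** Let $\mu_m=\psi_m^2\pi$ be locally stationary. The Gaussian log-Sobolev inequality, applied to $\psi_me^{-U/2}$, gives $\mathrm{KL}(\mu_m\|\gamma)\le4m\mathcal I(\psi_m)+\mathbb E_{\mu_m}|\nabla U|^2$. Hence
$$\mathcal F(\psi_m)\le4\mathcal I(\psi_m)+\mathbb E_{\mu_m}\Big[\frac{n\tau|\rho|^2}4+\frac{|\nabla U|^2}m\Big].$$
By Lemma A.1, the integrand is at most a $\tau$-dependent polynomial in $M$, so it is uniformly integrable. By Theorems 4.1 and 4.2, $|\rho|\le C_0+1$ and $M\le C_1$ with probability tending to one. On that event, the integrand is at most a constant $C_2$ independent of $\tau$ and $Q$. So $\limsup\mathcal F(\psi_m)\le C_2$.

Set $C_*=C_2+1$. If the theorem failed for some $\tau$ and $Q$, there would be a locally stationary sequence with $\mathcal F\ge C_*$, a contradiction. □

**Proof of Theorem 5.2.** We use standard facts about reversible diffusions (Bakry et al., 2014). The diffusion (1) has the finite reversible measure $\pi$ and does not explode. Its Markov semigroup is self-adjoint on $L^2(\pi)$, with Dirichlet form $\tau\int|\nabla\psi|^2d\pi$.

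Let $E_0=\{M\le4\}$. By (5), $\gamma(E_0^c)\le e^{-m}$ for large $m$. On $E_0$ the loss is at most a constant $c_0$. Let $u_t$ be the image of $u_0=e^U\mathbf 1_{E_0}$ under the semigroup. Then
$$\mathbb P(\theta_t\in E,\ \theta_0\in E_0)=\int_Eu_t\,d\pi,\qquad0\le u_t\le e^{c_0m/\tau},\qquad\int u_t\,d\pi\le1 .$$
Put $N(t)=\int u_t^2d\pi$, $\psi_t=u_t/\sqrt{N(t)}$ and $\mu=\psi_t^2\pi$. Then $\log N(0)\le c_0m/\tau$, and for $t>0$,
$$\frac d{dt}\log N(t)=-2\tau m\,\mathcal I(\psi_t).$$
By Jensen's inequality, $\mathbb E_\mu\log u_t\ge-\log\mathbb E_\mu u_t^{-1}\ge\log N(t)$. Therefore
$$m\mathcal F(\psi_t)=2\mathbb E_\mu\log u_t-\log N(t)\ge\log N(t).$$
As long as $\log N(t)\ge C_*m$, Theorem 5.1 applies with $Q=2c_0/\tau$ and gives $\mathcal I(\psi_t)\ge\varepsilon$. Since $N$ is nonincreasing, $N(t)\le e^{C_*m}$ for all $t\ge T:=c_0/(2\tau^2\varepsilon)$. For such $t$, Cauchy–Schwarz gives
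$$\mathbb P(\theta_t\in E,\ \theta_0\in E_0)\le\big(e^{C_*m}\pi(E)\big)^{1/2}.$$

We apply this to three events, each of $\pi$-measure at most $e^{-(C_*+2)m}$.

- $\{\mathcal L>(C_*+2)\tau\}$, by the definition of $\pi$.
- $\{M>K\}$ for a large $K$, by (5) and $\pi\le\gamma$.
- $\{M\le K,\ \min_l\lambda_{\min}(\Phi_l)<\lambda\}$ for a small $\lambda$, by Lemma A.3.

Neither $K$ nor $\lambda$ depends on $\tau$. This proves part 1 with $C=C_*+2$. Part 2 follows from Lemma A.4 once $C\tau_0\le\epsilon_0$. □

**Proof of Theorem 5.3.** Let $\bar u_t=u_t/\gamma(E_0)$, so that $\bar u_t\pi$ is the law of $\theta_t$ given $\theta_0\in E_0$. For large $m$ we have $\bar u_t\le e^{Qm}$ with $Q=c_0/\tau+1$. The free energy $\mathcal F(\sqrt{\bar u_t})$ lies in $[0,Q]$ and has derivative $-4\tau\mathcal I(\sqrt{\bar u_t})$. So $\mathcal I(\sqrt{\bar u_t})\le\epsilon$ outside a set of times of measure at most $Q/(4\tau\epsilon)$. If $\epsilon$ is small and $m$ is large, the first assertion holds at all these times. Otherwise we would obtain a locally stationary sequence contradicting Theorem 4.2.

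Suppose the second assertion fails. Then there are equilibria, at temperatures in $(0,1]$, with $\Phi_l\to\Phi_l^0$ for all $l$. By Theorem 4.1 we may assume $\rho\to\rho_\infty$, and $\rho_\infty\ne0$ by (4). Each of these equilibria satisfies
$$\log Z_L\le\mathbb E_{\nu_L}V_L\le\tfrac12\rho^\top\Phi_L\rho .$$
Let $h\sim\mathcal N(0,\Phi_{L-1}^0)$ and $V=\frac12(\rho_\infty\cdot\phi(h))^2$. Fatou's lemma gives $\log\mathbb Ee^V\le\mathbb EV$, so $V$ is constant. Lemma A.2(1) shows inductively that $\Phi^0_l\succ0$ for $l\ge1$, and then that $V$ is not constant. This is a contradiction. □

## D Sine Networks

**Proof of Theorem 6.1.** Constants here may depend on $R$. We work on $\{M(\theta_0)\le4\}$, where $M(\theta_t)\le4+R$ for $t\le T_R$.

*Step 1: gradients of the pre-activations.* Fix a training input. Let $\Theta_l$ be the $m\times m$ Gram matrix of the gradients $\nabla_\theta h_j^{(l)}$, and let $D_l=\operatorname{diag}\cos(h^{(l)})$. Since $|x|^2=d$ and $\sin^2=1-\cos^2$,
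$$\Theta_1=I,\qquad\Theta_{l+1}=\Big(1-\frac{\operatorname{tr}D_l^2}m\Big)I+\frac1mW^{(l+1)}D_l\Theta_lD_lW^{(l+1)\top}.$$
Define $\bar\Theta_l$ by the same recursion, using the initial weights and arbitrary diagonal matrices $D_l$ with entries in $[-1,1]$. All these matrices have spectral norm at most $C$.

Fix the matrices $D_l$, and condition on the first $l$ layers, with spectral norms at most $4\sqrt m$. Let $S=D_l\bar\Theta_lD_l$, and put $X_j=(w_j^\top Sw_j-\operatorname{tr}S)/m$, where $w_j$ are the rows of $W_0^{(l+1)}$. The $X_j$ are independent, and $\mathbb Ee^{c\sqrt m|X_j|}\le3$. Hence
$$\mathbb P\Big(\sum_j|X_j|>m^{2/3}\Big)\le3^me^{-cm^{7/6}}.$$
Moreover,
$$(\bar\Theta_{l+1})_{jj}-1=X_j+\frac1m\sum_k(D_l)_{kk}^2\big((\bar\Theta_l)_{kk}-1\big).$$
Take a union bound over the layers and over the at most $(3m)^{Lm}$ choices of $(D_l)$ with entries in a grid of mesh $1/m$. Rounding to the grid changes $\bar\Theta_l$ by at most $C/m$ in spectral norm. We obtain an event $\Omega\subset\{M(\theta_0)\le4\}$, of probability at least $1-(L+2)e^{-2m}$ for large $m$, on which
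$$\sum_j|(\bar\Theta_l)_{jj}-1|\le Cm^{2/3}\qquad\text{for every choice of }(D_l).$$
For $t\le T_R$ and the actual matrices $D_l$, we have $\|\Theta_l-\bar\Theta_l\|_F\le C$, because $\|W_t^{(l)}-W_0^{(l)}\|_F\le R\sqrt m$. Since the diagonal entries are bounded, on $\Omega$ we get
$$\sum_j\big((\Theta_l)_{jj}-1\big)^2\le Cm^{2/3}. \tag{22}$$

*Step 2: the divergence.* Write $\theta^{(l)}=W^{(l)}$ and $\theta^{(L+1)}=a$. Let $q^{(l)}=m\,\partial f/\partial\alpha^{(l)}$, so that $|q^{(l)}|\le C\sqrt m$. The terms in the Hessian of $f$ that do not contain $\phi''$ couple different layers and have zero trace. Using $\sin''=-\sin$ and (22),
$$\Delta f=-\frac1m\sum_{l,j}q_j^{(l)}\alpha_j^{(l)}(\Theta_l)_{jj}=-\sum_{l=2}^{L+1}\theta^{(l)}\cdot\nabla_{\theta^{(l)}}f+O(m^{-1/6}).$$
Here we used $\frac1mq^{(l)}\cdot\alpha^{(l)}=\theta^{(l+1)}\cdot\nabla_{\theta^{(l+1)}}f$. By Lemma A.1, $m|\nabla f_i|^2\le C$. So along the flow,
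$$\operatorname{div}(-m\nabla\mathcal L)=\frac{2m}n\sum_i\big((y_i-f_i)\Delta f_i-|\nabla f_i|^2\big)=-\frac12\frac d{dt}\sum_{l=2}^{L+1}|\theta_t^{(l)}|^2+O(m^{5/6}).$$

*Step 3: change of variables.* By duality of the spectral and nuclear norms, each $|\theta_t^{(l)}|^2$ differs from its initial value by at most $(8R+R^2)m$ for $t\le T_R$. Liouville's formula therefore gives $\det(\partial\theta_t/\partial\theta_0)\ge e^{-Cm}$ on $\Omega$, for $t\le\min\{T_R,m^{1/6}\}$. The Gaussian densities at $\theta_t$ and $\theta_0$ also differ by a factor of at most $e^{Cm}$. The flow map is injective, so for each $t\le m^{1/6}$ and each measurable set $E$,
$$\mathbb P(\Omega,\ t\le T_R,\ \theta_t\in E)\le e^{C_Rm}\gamma(E).$$

Apply Lemma A.3 with $K=4+R$ and $Q=C_R+2$, and call the resulting threshold $2\lambda$. Take a union bound over the times in $[0,m^{1/6}]$ that are multiples of $1/m$. By Lemma A.1, $\Phi_L(\theta_t)$ is $C$-Lipschitz in $t$. So for large $m$, with probability at least $1-e^{-m}$, the event $\Omega$ holds and $\Phi_L(\theta_t)\succeq\lambda I$ for all $t\le\min\{T_R,m^{1/6}\}$.

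On that interval, (6) gives the stated decay. If $T_R\ge m^{1/6}$, the loss at time $m^{1/6}$ is at most $Ce^{-\lambda m^{1/6}/n}$, which is below $\epsilon_0$ for large $m$. Lemma A.4 then extends the decay to all later times. □
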